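# Repairing Diversity Bias at Finite Sample Size: Concavity of the Vendi Curve and a Sharp Entropy Projection Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Generated samples often have lower Vendi scores than real data. The entropy projection principle of Farnia, Jalali and Ospanov states that projecting a model onto a high-entropy set containing the data distribution cannot increase its error. That principle concerns population entropy, whereas diversity gaps are measured on finite samples, and it guarantees no strict improvement. In this work, we prove that the expected log-Vendi score of $m$ samples is strongly concave in the sampling distribution, for every $m\ge2$ and every normalized kernel. This yields a projection principle for the measured score, which contains the population principle as the case $m=\infty$. Closing a gap of $\Delta$ at size $m$ lowers the KL error by at least $2\Delta^2/\log^2(em)$ in any dimension, and the constant 2 is asymptotically optimal. The level can be set from $n$ training samples once the gap exceeds order $(\log m)/\sqrt n$, which is also optimal. In contrast, an arbitrarily large gap in population entropy can allow no guaranteed improvement at all. Finally, we show that the finite-sample principle holds for Rényi order $\alpha$ exactly when $\alpha\in(0,2]\cup\{3\}$.

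## 1 Introduction

Generative models are expected to reproduce the variety of their data as well as its quality. A standard measure of variety is the Vendi score (Friedman and Dieng, 2023), the exponential of the von Neumann entropy of a normalized kernel matrix. Farnia, Jalali and Ospanov (2026), hereafter FJO, plotted this score against the sample size $m$ and found that the curves of image generators lie below those of real data.

Their main theorem supports a correction. The population entropy $H$ is concave, so the set $\{Q:H(Q)\ge\rho\}$ is convex. If it contains the data distribution $P$, then projecting a model $Q_\theta$ onto it does not increase a Hilbertian distance or Bregman divergence to $P$.

This guarantee has two limitations. First, the improvement can be zero, and for the Gaussian kernel the projection can fail to exist. Second, $H$ is not the quantity being measured. Vendi curves are often still rising at the largest feasible $m$ (Ospanov and Farnia, 2025). A model can therefore be visibly less diverse than the data while already exceeding every population entropy level that the data can certify.

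In this work, we constrain the measured quantity itself,
$$h_m(Q)=\mathbb E\bigl[\log \mathrm{Vendi}(X_1,\dots,X_m)\bigr],\qquad X_i\overset{\text{iid}}{\sim}Q .$$
This is a polynomial of degree $m$ in $Q$ that is not determined by the covariance operator of $Q$, so concavity of von Neumann entropy does not settle its shape. Our central result is that $h_m$ is strongly concave, with a constant independent of $m$ and of the kernel (Theorem 1).

From this we derive a projection principle with an explicit gain (Theorem 2) and a version whose levels are computed from the training set (Corollary 1). A rejection sampler that needs only model samples achieves the same guaranteed KL gain in expectation (Theorem 3). We then show that the bounds are sharp and have no population counterpart. For a model that partly memorizes its training set, our projection removes asymptotically all of the error, while the population projection leaves the model unchanged. Theorem 4 determines all Rényi orders for which the principle holds.

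## 2 Related Works

**Entropy projection.** The closest result is Theorem 1 of FJO, which applies the Pythagorean inequality for convex sets (Csiszár, 1975) to entropy superlevel sets. Wu and Farnia (2026) extend it to conditional von Neumann entropy and retain the Pythagorean term. Farnia, Goli and Gohari (2026) study the regularization path for finite-dimensional features and characterize the KL-anchored optimum as an exponential tilt. These works constrain the entropy of the covariance operator of the candidate distribution. To our knowledge, the concavity of $h_m$ for general kernels and the resulting gain bounds are new.

**Kernel entropy and finite samples.** Bach (2022) develops the entropy of kernel covariance operators. Jalali, Li and Farnia (2023) introduce the order-2 RKE score, and Pasarkar and Dieng (2024) treat general orders. FJO prove that $h_m$ increases with $m$ and that log-Vendi concentrates around it. Bilmes, Bhatt and Das (2026) establish submodularity for the order-1 Vendi objective. Submodularity concerns the sign of each second difference, whereas we need these differences to form a positive semidefinite kernel. A condition of the latter kind also drives the interpolation method for random graphs (Salez, 2016).

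**Guidance and calibration.** Askari Hemmat et al. (2024) guide diffusion models using the Vendi score against a memory bank. Braverman et al. (2020) show that tilting a language model to calibrate its entropy improves its log loss. Theorem 3 uses their tilting idea, with Theorem 1 replacing access to likelihoods.

## 3 Preliminaries

### 3.1 Kernels and Covariance Operators

Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map from $\mathcal X$ to the unit sphere of a separable real Hilbert space. For a finite signed measure $\nu$, put $C_\nu=\int\phi\phi^\top d\nu$. All operator norms below are Hilbert–Schmidt norms. The maximum mean discrepancy for the kernel $k^2$ is
$$\mathrm{MMD}_{k^2}(P,Q)=\|C_P-C_Q\|.$$

### 3.2 Population and Finite-Sample Entropy

For points with kernel matrix $K\in\mathbb R^{m\times m}$, we have $\log\mathrm{Vendi}(x_1,\dots,x_m)=-\mathrm{Tr}\bigl(\frac Km\log\frac Km\bigr)$. The population entropy is $H(Q)=-\mathrm{Tr}(C_Q\log C_Q)$.

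We write $h_\infty=H$, since $h_m(Q)\to H(Q)$. Indeed, Jensen's inequality gives $h_m\le H$. The law of large numbers in Hilbert–Schmidt norm and Fatou's lemma give $\liminf_m h_m\ge H$. For $2\le m<\infty$, set
$$L_m=m\log m-(m-1)\log(m-1)\in[\log m,\ \log(em)].$$
Throughout, $\mathcal P$ is a convex class of distributions. When $m=\infty$ we require $H<\infty$ on $\mathcal P$, as FJO do. Unless stated otherwise, $\mathcal P$ is the largest such class.

### 3.3 Discrepancies

A distance is *Hilbertian* if $\mathrm{dist}(P,Q)=\|\mu(P)-\mu(Q)\|$ for an affine map $\mu$ into a Hilbert space. The symbol $D$ denotes a squared Hilbertian distance, the KL divergence, or the Bregman divergence of a differentiable convex function. For $R_t=(1-t)R+tP$, each of these satisfies the standard identity
$$(1-t)D(R,Q)+tD(P,Q)=D(R_t,Q)+(1-t)D(R,R_t)+tD(P,R_t),\tag{1}$$
as well as $\liminf_{t\downarrow0}D(P,R_t)\ge D(P,R)$.

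## 4 Finite-Sample Entropy and its Concavity in the Distribution

### 4.1 The discrete case

For the kernel $k(x,y)=\mathbf 1\{x=y\}$ on a finite alphabet, $h_m$ is the expected plug-in Shannon entropy. It is a sum of Bernstein polynomials of $-t\log t$ (Paninski, 2003). Bernstein polynomials preserve concavity, so $h_m$ is concave.

### 4.2 General kernels

For a general kernel the entropy does not split over symbols. We instead write it as an integral of log-determinants and show that two samples interact through a positive semidefinite kernel, whatever the other samples are.

**Theorem 1 (Strong concavity of expected log-Vendi).** *For $2\le m\le\infty$, $P,Q\in\mathcal P$ and $t\in[0,1]$,*
$$h_m\bigl((1-t)Q+tP\bigr)\ \ge\ (1-t)h_m(Q)+t\,h_m(P)+\frac{t(1-t)}6\,\mathrm{MMD}^2_{k^2}(P,Q).$$

*Proof.* See Appendix A.2.

## 5 Finite-Sample Entropy Projection for Generative Models

**High-entropy regions at size $m$.** Define
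$$\mathcal C_{m,\rho}=\{R\in\mathcal P:\ h_m(R)\ge\rho\}.$$
Theorem 1 makes this set convex. Membership of $P$ in it is what a Vendi evaluation on $m$ real samples estimates.

**Theorem 2 (Finite-sample entropy projection principle).** *Let $2\le m\le\infty$ and $P\in\mathcal C_{m,\rho}$. Let $Q_\theta\in\mathcal P$ have gap $\Delta=\rho-h_m(Q_\theta)>0$, and put $G=\inf_{R\in\mathcal C_{m,\rho}}D(R,Q_\theta)$. If $G$ is finite and attained at $Q^\star$, then*
$$D(P,Q^\star)\le D(P,Q_\theta)-G-\frac G\Delta\Bigl(h_m(P)-\rho+\frac16\mathrm{MMD}^2_{k^2}(P,Q^\star)\Bigr).\tag{2}$$
*For $m<\infty$, the following also hold.*

*(i) Hilbertian distances. Even if $G$ is not attained, every $R\in\mathcal C_{m,\rho}$ with $\mathrm{dist}^2(R,Q_\theta)\le G+\eta^2$, $\eta\ge0$, satisfies*
$$\mathrm{dist}(P,R)\le\sqrt{\mathrm{dist}^2(P,Q_\theta)-G}+\eta .$$
*If $k$ is continuous on a separable metric space and convergence in $\mathrm{dist}$ implies weak convergence, then $G>0$. For any $k$ and $\mathrm{dist}=\mathrm{MMD}_{k^2}$,*
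$$G\ge\frac1m\bigl(e^{(\Delta-1)/2}-1\bigr)_+^2 .\tag{3}$$

*(ii) KL divergence. We have*
$$G\ge 2\Delta^2/L_m^2 .\tag{4}$$
*If $G<\infty$ and $\mathcal P$ is closed in total variation, then $Q^\star$ exists.*

*Proof.* See Appendix A.3.

Taking $m=\infty$ and dropping the subtracted terms in (2) recovers the FJO principle for von Neumann and Shannon entropy. Since $\mathcal C_{m,\rho}\subseteq\mathcal C_{\infty,\rho}$, a level certified at size $m$ always gives a gain $G$ at least as large as the population projection at that level.

The condition for $G>0$ covers Gaussian kernels with Gaussian MMD on $\mathbb R^d$, which metrizes weak convergence (Sriperumbudur, 2016). The conditional setting of Wu and Farnia (2026) is also covered: use a product kernel and let $\mathcal P$ consist of the joint laws with a fixed prompt marginal.

### 5.1 Data-driven levels and memory-bank guidance

**Projecting onto the observed Vendi curve.** Given i.i.d. $X_1,\dots,X_n\sim P$ and $m\le n$, define, with indices modulo $n$,
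$$\widehat h_m=\frac1n\sum_{i=1}^n\log\mathrm{Vendi}(X_i,\dots,X_{i+m-1}).$$
Fix a nonempty set of sizes $\mathcal M\subseteq\{2,\dots,n\}$ and $\delta\in(0,1)$. Let
$$\varepsilon=\sqrt{\frac{\log(2|\mathcal M|/\delta)}{2n}},\qquad \widehat{\mathcal C}=\bigl\{R:\ h_m(R)\ge\widehat h_m-L_m\varepsilon\ \text{ for all }m\in\mathcal M\bigr\}.$$

**Corollary 1.** *With probability at least $1-\delta$, the following holds simultaneously for all $Q_\theta$ with $\mathrm{KL}(P\|Q_\theta)<\infty$. The minimizer $\widehat Q$ of $\mathrm{KL}(\cdot\|Q_\theta)$ over $\widehat{\mathcal C}$ exists, satisfies $h_m(\widehat Q)\ge h_m(P)-2L_m\varepsilon$ for all $m\in\mathcal M$, and obeys*
$$\mathrm{KL}(P\|\widehat Q)\le \mathrm{KL}(P\|Q_\theta)-2\max_{m\in\mathcal M}\Bigl(\frac{h_m(P)-h_m(Q_\theta)}{L_m}-2\varepsilon\Bigr)_+^2 .$$

*Proof.* See Appendix A.4.

Because the guarantee is simultaneous over models, $Q_\theta$ may have been trained on the same $n$ samples.

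**Memory-bank guidance.** Draw independent banks $Y^1,\dots,Y^B$, each consisting of $m-1$ i.i.d. samples from $Q_\theta$. For $\lambda\ge0$, define
$$Q_\lambda(dx)\ \propto\ Q_\theta(dx)\prod_{b=1}^B\mathrm{Vendi}(Y^b,x)^{\lambda m/B}.$$

**Theorem 3.** *Let $2\le m<\infty$, $B\ge1$ and $\mathrm{KL}(P\|Q_\theta)<\infty$. Then*
$$\mathbb E\,\mathrm{KL}(P\|Q_\lambda)\le \mathrm{KL}(P\|Q_\theta)-\lambda\Bigl(h_m(P)-h_m(Q_\theta)+\frac16\mathrm{MMD}^2_{k^2}(P,Q_\theta)\Bigr)+\frac{\lambda^2L_m^2}8 .$$
*With probability at least $1-\delta$, the bound holds without the expectation, for all $\lambda\ge0$, after adding $\lambda L_m\sqrt{2\log(1/\delta)/B}$ to its right side. Moreover, $Q_\lambda$ can be sampled exactly by rejection from $Q_\theta$, with acceptance probability at least $e^{-\lambda L_m}$.*

*Proof.* See Appendix A.5.

If $0<\Delta\le h_m(P)-h_m(Q_\theta)$, the choice $\lambda=4\Delta/L_m^2$ achieves the gain $2\Delta^2/L_m^2$ in expectation, even with one bank. Since $\Delta\le\log m$, the acceptance probability is at least $e^{-4}$.

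## 6 Optimality and Comparison with Population Entropy

**Sharpness.** The next result limits every correction method, including those that do not use entropy.

**Proposition 1.** *Let $k$ be a Gaussian kernel on $\mathbb R^d$ and $m\ge5$.*

*(i) For $0<t\le1/4$, there are $P,Q_\theta$ with $h_m(P)-h_m(Q_\theta)\ge t\log(m/4)$ and $\mathrm{KL}(P\|Q_\theta)\le2t^2(1+t^2)$.*

*(ii) Let $\delta<1/4$ and suppose $t=\sqrt{\log(1/(4\delta))/(8n)}\le1/4$. Consider a procedure that corrects $Q_\theta$ using $n$ real samples and, for every data distribution, increases the KL error with probability at most $\delta$. For the pair in (i), it returns $Q_\theta$ unchanged with probability at least $1/2$.*

*(iii) For $0<\Delta<\log m$, there are $P,Q_\theta$ with $h_m(P)-h_m(Q_\theta)\ge\Delta$ and $\mathrm{MMD}^2_{k^2}(P,Q_\theta)\le3e^\Delta/m$.*

*Proof.* See Appendix A.6.

For fixed $\Delta$ and $m\to\infty$, part (i) gives a model whose entire error is $(2+o(1))\Delta^2/L_m^2$, so the constant in (4) is optimal. Part (ii) matches the threshold in Corollary 1 for a single $m$, up to a constant factor. Part (iii) matches (3) up to a constant factor when $\Delta\ge2$.

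A bound like (3) cannot be positive for all gaps. For the cosine kernel in the plane, the uniform laws on the angles $\{0,\frac\pi2\}$ and $\{0,\frac\pi4,\frac\pi2,\frac{3\pi}4\}$ both have covariance $I/2$, but their values of $h_2$ are about $0.35$ and $0.38$.

**A population gap guarantees no gain.** Von Neumann entropy in infinite dimension is unbounded near every state (Wehrl, 1978). This has the following consequence for projection.

**Proposition 2.** *Let $k$ be a Gaussian kernel on $\mathbb R^d$ and $m=\infty$. For the squared MMD of any bounded kernel, $G=0$ for all $Q_\theta\in\mathcal P$ and $\rho>H(Q_\theta)$. For KL, there is $Q_\theta\in\mathcal P$ with $G=0$ for all $\rho>H(Q_\theta)$. In these cases, any $Q'$ satisfying $D(P,Q')\le D(P,Q_\theta)$ for all $P\in\mathcal C_{\infty,\rho}$ has $D(Q',Q_\theta)=0$.*

**Memorization.** FJO identify fitting a finite training set as a source of diversity bias. The two principles can behave very differently in that situation.

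**Proposition 3.** *Let $k(x,y)=\mathbf 1\{x=y\}$ on $n^6$ symbols and let $P$ be uniform. Let $Q_\theta=\frac12\widehat P_n+\frac12P$, where $\widehat P_n$ is the empirical law of $X_1,\dots,X_n$. Let $D$ be KL or $\mathrm{MMD}_k^2$, and fix $\delta\in(0,1)$.*

*(i) Let $\widehat\rho(X_1,\dots,X_n)$ be any lower confidence bound on $H$ with coverage $1-\delta$ under every distribution. With probability at least $1-\delta-\frac1{2n}$, the projection of $Q_\theta$ onto $\mathcal C_{\infty,\widehat\rho}$ is $Q_\theta$.*

*(ii) With probability at least $1-n^{-4}$, the projection $\widehat Q$ onto $\widehat{\mathcal C}$ with $\mathcal M=\{n\}$ satisfies*
$$D(P,\widehat Q)\le O\bigl(n^{-1/4}\sqrt{\log n}\bigr)\cdot D(P,Q_\theta).$$

*Proof.* Both propositions are proved in Appendix A.7.

**Other Rényi orders.** For $\alpha\in(0,\infty)\setminus\{1\}$, define
$$h_{m,\alpha}(Q)=\frac1{1-\alpha}\log\mathbb E\,\mathrm{Tr}\bigl[(K/m)^\alpha\bigr],$$
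and put $h_{m,1}=h_m$. At the population level, every order has convex superlevel sets. At finite sample size this is no longer true.

**Theorem 4 (Classification of orders).** *If $\alpha\in(0,2]\cup\{3\}$, the superlevel sets of $h_{m,\alpha}$ are convex for every normalized kernel and every finite $m\ge2$. For every other $\alpha>0$, there are $m$ and finitely supported laws $P_+,P_-$ on a Euclidean sphere such that, for the cosine kernel,*
$$h_{m,\alpha}(P_+)=h_{m,\alpha}(P_-)>h_{m,\alpha}\bigl(\tfrac12P_++\tfrac12P_-\bigr).$$

*Proof.* See Appendix A.8.

In the first case, convexity gives the projection inequality $D(P,Q^\star)\le D(P,Q_\theta)-G$. In the second, take $Q_\theta=\frac12(P_++P_-)$. By (1), every $Q'$ with $D(Q_\theta,Q')>0$ is strictly farther than $Q_\theta$ from one of the feasible targets $P_\pm$, so the principle fails.

## 7 Conclusion

The expected log-Vendi score is concave at every sample size. A measured diversity gap therefore certifies an explicit reduction of error, which is optimal in the worst case and needs no estimate of population entropy. Our results are theoretical. The explicit MMD bound applies only to gaps above one nat, and Theorem 3 concerns exact tilting. Controlling the approximation made by gradient-based diffusion guidance is left for future work.

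## Appendix A: Proofs

### A.1 First and second differences

We identify each point with its unit feature vector. Let $f(t)=t\log t$. For a finite-rank $A\succeq0$ and unit vectors $u,v$, define $F(A)=\mathrm{Tr}f(A)$ and
$$\psi_A(u)=F(A+uu^\top)-F(A),\qquad W_A(u,v)=\psi_{A+vv^\top}(u)-\psi_A(u).$$
Then $\log\mathrm{Vendi}(u_1,\dots,u_m)=\log m-\frac1mF(\sum_iu_iu_i^\top)$. We write $A\sim Q^j$ when $A=\sum_{i\le j}u_iu_i^\top$ with $u_i$ i.i.d. from $Q$.

Let $\nu=P-Q$ and $Q_t=Q+t\nu$. The function $h_m(Q_t)$ is the integral of a bounded symmetric function against $Q_t^{\otimes m}$, so it is a polynomial in $t$. Since $\nu$ has total mass zero, differentiation gives
$$\frac d{dt}h_m(Q_t)=-\mathbb E_{A\sim Q_t^{m-1}}\int\psi_A\,d\nu,\qquad \frac{d^2}{dt^2}h_m(Q_t)=-(m-1)\,\mathbb E_{A\sim Q_t^{m-2}}\iint W_A\,d\nu\,d\nu.\tag{5}$$

Direct integration shows that, for $t\ge0$,
$$t\log t=\int_0^\infty\bigl[t\log(1+1/s)-\log(1+t/s)\bigr]ds.\tag{6}$$
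Put $J_s=(A+sI)^{-1}$, $q_s(u)=u^\top J_su$ and $w_s(u)=J_s^{1/2}u/\sqrt{1+q_s(u)}$, so that $\|w_s(u)\|<1$. Adding $uu^\top$ to $A$ multiplies $\det(I+A/s)$ by $1+q_s(u)$. Adding $uu^\top+vv^\top$ multiplies it by $(1+q_s(u))(1+q_s(v))-(u^\top J_sv)^2$. Summing (6) over eigenvalues therefore yields
$$\psi_A(u)=\int_0^\infty\log\frac{1+1/s}{1+q_s(u)}\,ds,\qquad W_A(u,v)=\int_0^\infty-\log\bigl(1-\langle w_s(u),w_s(v)\rangle^2\bigr)ds.\tag{7}$$

**Lemma 1.** *If $\mathrm{Tr}A=m-1$, then $0\le\psi_A(u)\le L_m$ and*
$$0\le\psi_A(u)-u^\top\log(I+A)\,u\le1 .$$

*Proof.* Let $(e_i)$ be an orthonormal eigenbasis of $A$ with eigenvalues $a_i$, and let $p_i=\langle u,e_i\rangle^2$. Then $q_s(u)=\sum_ip_i/(s+a_i)$. The first integrand in (7) is convex in $q_s(u)$. Jensen's inequality and the one-dimensional case of (7) give
$$\psi_A(u)\le\sum_ip_i\bigl(f(a_i+1)-f(a_i)\bigr).$$
The function $f(a+1)-f(a)$ is increasing, equals $L_m$ at $a=m-1$, and is at most $\log(1+a)+1$. This proves both upper bounds.

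By $\log x\ge1-1/x$, the same integrand is at least
$$\frac{1-sq_s(u)}{1+s}=\sum_i\frac{p_ia_i}{(1+s)(s+a_i)}\ge\sum_i\frac{p_ia_i}{(1+s)(1+s+a_i)}.$$
The right side integrates to $\sum_ip_i\log(1+a_i)\ge0$. ∎

Lemma 1 and (5) imply
$$|h_m(P)-h_m(Q)|\le L_m\,\mathrm{TV}(P,Q).\tag{8}$$

### A.2 Proof of Theorem 1

**Lemma 2.** *Let $A\succeq0$ have finite rank and integer trace $\tau\ge0$. For every finite signed measure $\nu$,*
$$\iint W_A\,d\nu\,d\nu\ge\frac{\|C_\nu\|^2}{3(\tau+1)}.$$

*Proof.* Define the tensors $M_{s,j}=\int(w_sw_s^\top)^{\otimes j}d\nu$. Expanding the logarithm in (7) gives
$$\iint W_A\,d\nu\,d\nu=\int_0^\infty\sum_{j\ge1}\frac{\|M_{s,j}\|^2}j\,ds.\tag{9}$$
Fubini's theorem applies because the expansion has nonnegative terms and $W_A$ is bounded by Lemma 1. This already proves nonnegativity.

For the quantitative bound, we recover $C_\nu$ from these tensors. Fix $s>\tau$ and write $w=w_s(u)$, $q=q_s(u)$. Since $AJ_s=I-sJ_s$, we have $w^\top Aw=(1-sq)/(1+q)$. Equivalently,
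$$1+q=\frac{1+1/s}{1+w^\top Aw/s}.$$
As $0\le w^\top Aw\le\tau<s$, we obtain the uniformly convergent series
$$J_s^{1/2}uu^\top J_s^{1/2}=(1+q)ww^\top=(1+1/s)\sum_{j\ge1}\bigl(-w^\top Aw/s\bigr)^{j-1}ww^\top .$$
The integral $\int(w^\top Aw)^{j-1}ww^\top d\nu$ is the contraction of $M_{s,j}$ with $A^{\otimes(j-1)}$. Since $\|A\|\le\tau$, its norm is at most $\tau^{j-1}\|M_{s,j}\|$. Cauchy–Schwarz and $\sum_jjx^{j-1}=(1-x)^{-2}$ now give
$$\frac{\|C_\nu\|}{s+\tau}\le\|J_s^{1/2}C_\nu J_s^{1/2}\|\le\frac{1+1/s}{1-\tau^2/s^2}\Bigl(\sum_{j\ge1}\frac{\|M_{s,j}\|^2}j\Bigr)^{1/2}.$$
Thus, for $s>\tau$, the integrand in (9) is at least
$$\frac{(s-\tau)^2}{s^2(s+1)^2}\|C_\nu\|^2\ge\frac{(s-\tau)^2}{(s+1)^4}\|C_\nu\|^2 .$$
Finally, $\int_\tau^\infty(s-\tau)^2(s+1)^{-4}ds=\frac1{3(\tau+1)}$. ∎

Using Lemma 2 with $\tau=m-2$ in (5) gives $\frac{d^2}{dt^2}h_m(Q_t)\le-\frac13\|C_P-C_Q\|^2$ on $[0,1]$. This proves Theorem 1 for finite $m$, and the case $m=\infty$ follows by taking limits. ∎

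For finite $m$, Taylor's formula at $t=0$ also gives the tangent inequality
$$\mathbb E_{A\sim Q^{m-1}}\int\psi_A\,d(Q-P)\ \ge\ h_m(P)-h_m(Q)+\tfrac16\|C_P-C_Q\|^2.\tag{10}$$

### A.3 Proof of Theorem 2

Write $h=h_m$ and $\mathcal C=\mathcal C_{m,\rho}$. For $R\in\mathcal C$, let $\beta=\Delta/(h(R)-h(Q_\theta))\in(0,1]$. By Theorem 1, $(1-\beta)Q_\theta+\beta R\in\mathcal C$, so (1) gives $G\le\beta D(R,Q_\theta)$. That is,
$$D(R,Q_\theta)\ge\frac G\Delta\bigl(h(R)-h(Q_\theta)\bigr)\qquad\text{for all }R\in\mathcal C.$$
Apply this to $R_t=(1-t)Q^\star+tP$. By (1) and Theorem 1,
$$\begin{aligned}(1-t)G+tD(P,Q_\theta)-tD(P,R_t)&\ge D(R_t,Q_\theta)\\&\ge\frac G\Delta\Bigl[(1-t)\Delta+t\bigl(h(P)-h(Q_\theta)\bigr)+\frac{t(1-t)}6\|C_P-C_{Q^\star}\|^2\Bigr].\end{aligned}$$
Cancel $(1-t)G$, divide by $t$, and let $t\downarrow0$. Since $h(P)-h(Q_\theta)=\Delta+h(P)-\rho$, this proves (2).

**(i) Hilbertian distances.** Let $z$ be the projection of $\mu(Q_\theta)$ onto the closure of the convex set $\mu(\mathcal C)$. For every $S\in\mathcal C$, the Pythagorean inequality gives $\|\mu(S)-z\|^2\le\mathrm{dist}^2(S,Q_\theta)-G$. Apply it to $S=P$ and $S=R$, and use the triangle inequality.

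Under the continuity assumptions, $G=0$ would give $R_j\in\mathcal C$ converging weakly to $Q_\theta$. Then $R_j^{\otimes m}\to Q_\theta^{\otimes m}$ weakly. Log-Vendi is bounded and continuous, so $h(Q_\theta)\ge\rho$, a contradiction.

For (3), take $R\in\mathcal C$ and put $Z=C_{Q_\theta}-C_R$. By (10) and Lemma 1,
$$\Delta\le1+\mathbb E_{A\sim Q_\theta^{m-1}}\mathrm{Tr}\bigl[Z\log(I+A)\bigr].$$
In an eigenbasis of $A$, let $z_i=(e_i^\top Ze_i)_+$. Then $\sum_iz_i\le\mathrm{Tr}\,C_{Q_\theta}=1$, $\sum_iz_i^2\le\|Z\|^2$ and $\sum_ia_i\le m$. Jensen's inequality and Cauchy–Schwarz give
$$\mathrm{Tr}\bigl[Z\log(I+A)\bigr]\le2\sum_iz_i\log(1+\sqrt{a_i})\le2\log\Bigl(1+\sum_iz_i\sqrt{a_i}\Bigr)\le2\log\bigl(1+\sqrt m\,\|Z\|\bigr).$$
Rearranging proves (3).

**(ii) KL divergence.** By (8), each $R\in\mathcal C$ has $\mathrm{TV}(R,Q_\theta)\ge\Delta/L_m$, so Pinsker's inequality gives (4). If $\mathcal P$ is closed in total variation, then so is $\mathcal C$, again by (8). Existence follows from Csiszár (1975, Theorem 2.1): on a convex set that is closed in total variation, a finite infimum of $\mathrm{KL}(\cdot\|Q_\theta)$ is attained. ∎

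### A.4 Proof of Corollary 1

We use bounded differences, as in FJO's concentration bound. The statistic $\widehat h_m$ is unbiased for $h_m(P)$. Each sample lies in $m$ of the $n$ windows. By Lemma 1, replacing it changes each of these log-Vendi scores by at most $L_m/m$, and hence changes $\widehat h_m$ by at most $L_m/n$.

By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ we have $|\widehat h_m-h_m(P)|\le L_m\varepsilon$ for all $m\in\mathcal M$. On this event $P\in\widehat{\mathcal C}$, and every $R\in\widehat{\mathcal C}$ has $h_m(R)\ge h_m(P)-2L_m\varepsilon$.

The set $\widehat{\mathcal C}$ is convex by Theorem 1 and closed in total variation by (8). Thus $\widehat Q$ exists and satisfies the Pythagorean inequality (Csiszár, 1975, Theorem 2.2)
$$\mathrm{KL}(P\|\widehat Q)\le\mathrm{KL}(P\|Q_\theta)-\mathrm{KL}(\widehat Q\|Q_\theta).$$
Bounding the last divergence below by Pinsker's inequality and (8), for each $m\in\mathcal M$, finishes the proof. ∎

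### A.5 Proof of Theorem 3

Let $A_b\sim Q_\theta^{m-1}$ be the operator of bank $b$, and put $\bar\psi=\frac1B\sum_b\psi_{A_b}\in[0,L_m]$. By definition,
$$\psi_{A_b}(x)=L_m+(m-1)\log\mathrm{Vendi}(Y^b)-m\log\mathrm{Vendi}(Y^b,x).$$
Hence $Q_\lambda\propto e^{-\lambda\bar\psi}Q_\theta$. Accepting a proposal $x\sim Q_\theta$ with probability $e^{-\lambda\bar\psi(x)}\ge e^{-\lambda L_m}$ samples it exactly. By Hoeffding's lemma,
$$\mathrm{KL}(P\|Q_\lambda)-\mathrm{KL}(P\|Q_\theta)=\lambda\mathbb E_P\bar\psi+\log\mathbb E_{Q_\theta}e^{-\lambda\bar\psi}\le-\lambda\int\bar\psi\,d(Q_\theta-P)+\frac{\lambda^2L_m^2}8 .$$
The integral is an average of $B$ i.i.d. variables in $[-L_m,L_m]$ whose mean is bounded below by (10). Taking expectations proves the first claim. Hoeffding's inequality proves the second. ∎

### A.6 Proof of Proposition 1

The Gaussian kernel on a finite set tends to $\mathbf 1\{x=y\}$ as the points move apart. It therefore suffices to prove strict entropy and MMD inequalities for that kernel on finite sets. Let $U$ be uniform on $N$ symbols that are not otherwise used.

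(i) Let $R_p=p\delta_0+(1-p)U$. As $N\to\infty$, $h_m(R_p)\to\log m-\frac1m\mathbb Ef(S)$, where $S\sim\mathrm{Bin}(m,p)$. With $S'\sim\mathrm{Bin}(m-1,p)$,
$$\frac d{dp}\frac{\mathbb Ef(S)}m=\mathbb E\bigl[f(S'+1)-f(S')\bigr]\ge\mathbb E\log(S'+1)\ge-\log\mathbb E\frac1{S'+1}\ge\log(mp).$$
Take $Q_\theta=R_{1/2}$ and $P=R_{1/2-t}$. For large $N$ the gap exceeds $t\log(m/4)$, while
$$\mathrm{KL}(P\|Q_\theta)=\sum_{j\ge1}\frac{(2t)^{2j}}{2j(2j-1)}\le2t^2(1+t^2).$$

(ii) When the data distribution is $Q_\theta$ itself, any change increases the error, so a change has probability at most $\delta$. If a change had probability above $1/2$ under $P$, data processing would give
$$4nt^2\ge n\,\mathrm{KL}(P\|Q_\theta)\ge\mathrm{KL}\bigl(\mathrm{Ber}(\tfrac12)\|\mathrm{Ber}(\delta)\bigr)>\tfrac12\log\tfrac1{4\delta}.$$
This contradicts the choice of $t$.

(iii) Choose an integer $r\in[\frac12me^{-\Delta},me^{-\Delta})$. Let $Q_\theta$ be uniform on $r$ symbols and let $P=U$. Then $h_m(Q_\theta)\le\log r<\log m-\Delta$. As $N\to\infty$, we have $h_m(P)\to\log m$ and $\|C_P-C_{Q_\theta}\|^2\to1/r<3e^\Delta/m$. ∎

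### A.7 Proofs of Propositions 2 and 3

**Proposition 2.** Let $U_j$ be uniform on $2^{2^j}$ points, far enough apart that $H(U_j)\ge2^{j-1}$. For large $j$, put $\epsilon_j=\rho2^{1-j}$ and $R_j=(1-\epsilon_j)Q_\theta+\epsilon_jU_j$. The standard bounds for the entropy of a mixture give
$$\rho\le H(R_j)\le H(Q_\theta)+H(U_j)+\log2<\infty.$$
Since $R_j\to Q_\theta$ in total variation, $G=0$ for every bounded-kernel MMD.

For KL, take $Q_\theta=\sum_{j\ge1}3\cdot4^{-j}U_j$. Its von Neumann entropy is at most its Shannon entropy, which is finite. By convexity,
$$\mathrm{KL}(R_j\|Q_\theta)\le\epsilon_j\mathrm{KL}(U_j\|Q_\theta)\le\epsilon_j\,j\log4\to0.$$

In both cases, a distribution $Q'$ as in the statement has $D(R_j,Q')\to0$. The triangle inequality, combined with Pinsker's inequality in the KL case, gives $D(Q',Q_\theta)=0$. ∎

**Proposition 3(i).** This is the birthday argument of McAllester and Stratos (2020). Let $P'$ be the empirical law of $n^3$ independent draws from $P$, so that $H(P')\le3\log n$. Draw $n$ samples from $P'$. Conditioned on no index being repeated, and averaged over $P'$, they have law $P^{\otimes n}$. A repetition has probability at most $\frac1{2n}$.

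Hence, under $P$, we have $\widehat\rho\le3\log n$ with probability at least $1-\delta-\frac1{2n}$. But $H(Q_\theta)\ge\frac12H(P)=3\log n$, so $Q_\theta$ is already feasible.

**Proposition 3(ii).** With probability at least $1-n^{-4}$ the training points are distinct, and then $\widehat h_n=\log n$. The constraint on a law $R$ becomes
$$\frac1n\sum_x\mathbb Ef\bigl(\mathrm{Bin}(n,R(x))\bigr)\le\beta,\qquad \beta:=L_n\varepsilon=\Theta\Bigl(\frac{\log n}{\sqrt n}\Bigr).$$
Since $f(j)\le j(j-1)$, the left side is at most $n^{-5}$ for $R=P$. So $P$ is feasible for large $n$.

Let $R_b$ spread mass $b$ evenly over the training points and mass $1-b$ evenly over the rest. Then $P=R_{b_0}$ and $Q_\theta=R_{(1+b_0)/2}$, where $b_0=n^{-5}$. The projection is unique by strict convexity, so by symmetry it equals some $R_b$. Because $P$ is feasible and $D(R_b,Q_\theta)$ decreases on $[0,b_0]$, we have $b\ge b_0$. Keeping only training points that are drawn exactly twice,
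$$\beta\ge2\log2\binom n2\Bigl(\frac bn\Bigr)^2\Bigl(1-\frac1n\Bigr)^{n-2}\ge\frac{b^2}4 .$$
For squared MMD, the error ratio is $4(b-b_0)^2/(1-b_0)^2=O(\beta)$. For KL, we have $\mathrm{KL}(P\|R_b)\le-\log(1-b)=O(\sqrt\beta)$, while $\mathrm{KL}(P\|Q_\theta)\to\log2$. ∎

### A.8 Proof of Theorem 4

The case $\alpha=1$ is Theorem 1. In this subsection $f(t)=t^\alpha$ with $\alpha\ne1$, and $W_A$ is defined from this $f$. Put $T(Q)=\mathbb E\,\mathrm{Tr}K^\alpha$. As in (5), for $\nu$ of total mass zero,
$$\frac{d^2}{dt^2}T(Q+t\nu)=m(m-1)\,\mathbb E_{A\sim(Q+t\nu)^{m-2}}\iint W_A\,d\nu\,d\nu.\tag{11}$$

**Sufficiency.** It is enough that $(\alpha-1)W_A$ be a positive semidefinite kernel. Then $(\alpha-1)T$ is convex, and its sublevel sets are the superlevel sets of $h_{m,\alpha}$. For $0<\alpha<2$,
$$t^\alpha-t=\frac{\alpha(\alpha-1)}{\mathrm B(\alpha,2-\alpha)}\int_0^\infty\bigl[t\log(1+1/s)-\log(1+t/s)\bigr]s^{\alpha-1}ds,$$
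where $\mathrm B$ is the beta function. Indeed, both sides are continuous, vanish at $0$ and $1$, and have the same second derivative. The argument for (9) then applies with this weight. For $\alpha=2$ and $\alpha=3$, direct expansion gives, respectively,
$$W_A(u,v)=2\langle u,v\rangle^2,\qquad W_A(u,v)=6\langle u,v\rangle\langle u,(I+A)v\rangle.$$
Both are positive semidefinite by the Schur product theorem.

**Necessity.** Fix $\alpha>2$ with $\alpha\neq3$, and let
$$c_j=\frac{f^{(2j+2)}(1)}{(2j+1)!}=\alpha\binom{\alpha-1}{2j+1}.$$

*Step 1: some Hankel matrix $(c_{i+j})_{0\le i,j\le J}$ is not positive semidefinite.* Otherwise, Hamburger's moment theorem gives a finite positive measure $\xi$ on $\mathbb R$ with moments $c_j$. The $c_j$ are bounded, so $\xi$ is supported on $[-1,1]$. Summing $\sum_jc_jz^{2j}$ gives, for $0<|z|<1$,
$$\alpha\,\frac{(1+z)^{\alpha-1}-(1-z)^{\alpha-1}}{2z}=\int\frac{d\xi(x)}{1-xz^2}.$$
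Both sides continue analytically along the ray $z=te^{\mathrm i\pi/4}$, $t>0$. On this ray the right side has modulus at most $c_0$. If $\alpha$ is not an odd integer, the modulus of the left side grows like $t^{\alpha-2}$. If $\alpha\ge5$ is odd, the left side is a nonconstant polynomial. Either case is a contradiction.

*Step 2: this matrix is a limit of Taylor coefficients of $\mathbb EW_A$.* Let $\tau$ be a positive integer and $r=\lceil\tau^{3/2}\rceil$. Take orthonormal vectors $e_1,\dots,e_r,g_+,g_-,\zeta_1,\zeta_2,\dots$. Let $Q_0$ be uniform on the $e_l$. Draw $A=\sum_lN_le_le_l^\top\sim Q_0^\tau$ and put $N_*=\max_lN_l$. For small real $x,a$ and $\sigma\in\{\pm1\}^r$, define the unit vectors
$$u_\pm(x,a,\sigma,\zeta)=\frac x{\sqrt\tau}\sum_l\sigma_le_l+a\,g_\pm+\sqrt{1-rx^2/\tau-a^2}\;\zeta .$$
Take $u=u_+(x,a,\sigma,\zeta_1)$ and $v=u_\pm(y,b,\sigma',\zeta_2)$, with independent uniform sign vectors. Let $p=ab$ if $v$ uses $g_+$, and $p=0$ otherwise. In the finite-dimensional span of these vectors, the determinant formulas of A.1 with $s=-z$ give
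$$\frac{\det(A+uu^\top+vv^\top-z)\det(A-z)}{\det(A+uu^\top-z)\det(A+vv^\top-z)}=1-\omega,\qquad \omega=\frac{(p+xy\,\Xi)^2}{(1-z-x^2\Gamma)(1-z-y^2\Gamma)},$$
where
$$\Gamma=\frac1\tau\sum_l\frac{N_l}{N_l-z},\qquad\Xi=\frac1\tau\sum_l\frac{\sigma_l\sigma_l'\,z}{z-N_l}.$$

Let $\gamma$ be the positively oriented boundary of the rectangle $[\frac12,N_*+\frac12]\times[-\frac12,\frac12]$. At $x=y=a=b=0$, the nonzero eigenvalues of all four operators lie inside $\gamma$. Their ranks cannot increase as the parameters vary. So, for fixed $\tau$ and small parameters, the nonzero eigenvalues stay inside $\gamma$, and $|\omega|<1$ on $\gamma$. The argument principle and integration by parts give
$$W_A(u,v)=-\frac1{2\pi\mathrm i}\oint_\gamma f'(z)\log(1-\omega)\,dz .$$
Thus $\mathcal W(x,y,p):=\mathbb EW_A(u,v)$ is a finite average of functions analytic near the origin. Its coefficient of $p^2x^{2i}y^{2j}$ is
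$$c^{(\tau)}_{ij}=\mathbb E\,\frac1{2\pi\mathrm i}\oint_\gamma f'(z)\Bigl[\frac{\Gamma^{i+j}}{(1-z)^{i+j+2}}+\Xi\,\Pi_{ij}\Bigl(\Xi,\Gamma,\frac1{1-z}\Bigr)\Bigr]dz,$$
where $\Pi_{ij}$ is a polynomial that does not depend on $\tau$. We use three estimates as $\tau\to\infty$.

- For $\ell\ge3$, $\Pr(N_*\ge\ell)\le r(\tau/r)^\ell/\ell!\le1/\ell!$. So every moment of $N_*$ is bounded uniformly in $\tau$. Also $\oint_\gamma|f'|\,|dz|=O(N_*^\alpha)$.
- On $\gamma$, we have $|\Gamma|\le2$, $|1-z|^{-1}\le2$ and $|\Gamma-(1-z)^{-1}|\le4\vartheta$. Here $\vartheta\in[0,1]$ is the fraction of the $\tau$ draws that coincide with another draw, and $\mathbb E\vartheta\le\tau/r\to0$.
- Given $A$, Khintchine's inequality yields $\mathbb E_{\sigma,\sigma'}|\Xi|^q\le C_q(N_*\sqrt r/\tau)^q$ for each $z\in\gamma$ and $q\ge1$. Moreover $\sqrt r/\tau\to0$.

By these estimates and Cauchy–Schwarz, replacing $\Gamma$ by $(1-z)^{-1}$ and $\Xi$ by $0$ changes $c_{ij}^{(\tau)}$ by $o(1)$. Hence
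$$c^{(\tau)}_{ij}\longrightarrow\frac1{2\pi\mathrm i}\oint\frac{f'(z)}{(z-1)^{2i+2j+2}}\,dz=c_{i+j}.$$

*Step 3: construction of $P_\pm$.* Fix $\tau$ such that $(c^{(\tau)}_{ij})_{i,j\le J}$ is not positive semidefinite. Its entries are the coefficients of $x^{2i}a^2y^{2j}b^2$ in the analytic kernel
$$\mathcal K\bigl((x,a),(y,b)\bigr)=\mathcal W(x,y,ab)-\mathcal W(x,y,0).$$
Taylor coefficients are limits of finite differences. So there is a finitely supported signed measure $\eta$, on parameters $(x,a)$ arbitrarily near the origin, with $\iint\mathcal K\,d\eta\,d\eta<0$.

Let $\nu_\pm$ be the image under $u_\pm$ of the product of $\eta$, the uniform law on signs, and the uniform law on $\{\zeta_1,\dots,\zeta_M\}$. Then $\nu=\nu_+-\nu_-$ has total mass zero. Two independent choices of $\zeta$ coincide with probability $1/M$, and $W_A$ is bounded for fixed $\tau$. For large $M$ we therefore have
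$$\mathbb E_{A\sim Q_0^\tau}\iint W_A\,d\nu\,d\nu=2\iint\mathcal K\,d\eta\,d\eta+O(1/M)<0 .$$

Set $m=\tau+2$ and $Q=(1-\epsilon)Q_0+\epsilon|\nu|/|\nu|(\mathcal X)$. For small $\epsilon>0$, (11) shows that $t\mapsto T(Q+t\nu)$ has negative second derivative at $0$. This function is even, because the isometry exchanging $g_+$ and $g_-$ fixes $Q$ and negates $\nu$.

For small $t>0$, the measures $P_\pm=Q\pm t\nu$ are thus finitely supported probability laws with midpoint $Q$ and $T(P_+)=T(P_-)<T(Q)$. Since $\alpha>1$, this is the required inequality for $h_{m,\alpha}$. ∎
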